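# Nested Decomposition with Finitely Many Random Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Average Value-at-Risk can be evaluated stage by stage once its level is replaced by a martingale. We determine what $d$ such random levels achieve for other functionals. Every version independent, monotone, translation equivariant and concave functional on $\mathbb L^\infty$ has an upper approximation with an exact nested decomposition into the conditional expectation and $d$ conditional Average Values-at-Risk. For any number of stages the error is at most $(\mathbb EY-\operatorname{ess\,inf}Y)/z(d)$, where $z(d)$ is the expected number of independent uniform variables needed for their sum to exceed $d$.

For outcomes in $[0,1]$ the resulting constants $1/e,\ 1/(e^2-e),\dots\sim 1/(2d)$ are optimal in the worst case, among all upper approximations given by an infimum over $d$ martingale levels. Without concavity the optimal constant is $1/(d+1)$. For simple random variables in $[0,1]$ we also characterize the bounded functionals which decompose exactly, and we find the number of levels needed for every continuous distortion.

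*Keywords:* Risk measure, Average Value-at-Risk, nested decomposition, time consistency, renewal function

*MSC:* 90C15, 90C39, 60G42, 91G70

## 1. Introduction

A multistage evaluation of risk is tractable if little information has to be passed from one stage to the next. For the Average Value-at-Risk a single number suffices. Pflug and Pichler [PP, Theorem 10] recover this functional from its conditional versions at a random level, and the level is a martingale. They ask about other functionals, polyhedral ones in particular.

In [PP16] they extend the decomposition to version independent coherent functionals. This extension is exact, but its state is in general infinite dimensional: for a spectral functional it carries one level for each point in the support of Kusuoka's measure (cf. [MK25]). Decompositions for the Value-at-Risk and the entropic Value-at-Risk are given in [HDGP23]; see also [Šmí26]. Bounded spectra are approximated by step functions in [Pic12]. These results leave open how many levels a functional needs, and what is lost if only $d$ are available.

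We answer the second question with the exact worst-case constant, for all concave, monetary, version independent functionals and bounded outcomes. Neither positive homogeneity nor a bound on the spectrum is assumed. The upper bound uses Average Values-at-Risk only, while the lower bound allows arbitrary conditional functionals with $d$ martingale levels. For simple random variables we also answer the first question.

Two ideas are borrowed. Affine sets of distributions are used to bound dimensions in the theory of surrogate losses and elicitation [RA16, FFW21, FK21], where the concern is exact representability. Further, the case $d=1$ of our rounding lemma is the pricing game of Bergemann and Schlag [BS08], whose value is $1/e$. We know of no source for $d\ge2$.

Section 2 recalls the representations needed. Section 3 introduces decompositions with $d$ levels and characterizes them. Section 4 contains the main theorem. Concavity is dropped in Section 5, and Section 6 treats distortion functionals.

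## 2. The Average Value-at-Risk and its Mixtures

We work on a standard atomless probability space, and $Y$ denotes a bounded profit. We write $A\lhd\mathcal G$ if $A$ is measurable with respect to $\mathcal G$. All functionals are version independent (law invariant), so we apply them to laws as well as to random variables.

**Definition 1.** A version independent functional $\mathcal A:\mathbb L^\infty\to\mathbb R$ is *monetary* if it is monotone and $\mathcal A(Y+c)=\mathcal A(Y)+c$ for all $c\in\mathbb R$. It is an *acceptability functional* if it is in addition concave.

Let $\mathsf{V@R}_u(Y)$ be the lower $u$-quantile of $Y$. We use two known representations.

(i) For $0\le a\le1$ (cf. [RU02]),
$$L_a(Y):=a\cdot\mathsf{AV@R}_a(Y)=\int_0^a\mathsf{V@R}_u(Y)\,du=\max_{q\in\mathbb R}\big\{aq-\mathbb E(q-Y)^+\big\}.\tag{1}$$
The maximum is attained at every *$a$-quantile*, that is, whenever $\mathbb P(Y<q)\le a\le\mathbb P(Y\le q)$. The map $a\mapsto\mathsf{AV@R}_a(Y)$ is continuous and nondecreasing on $(0,1]$. It equals $\mathbb EY$ at $1$ and tends to $\operatorname{ess\,inf}Y$ at $0$.

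(ii) For a probability measure $m$ on $(0,1]$ put $\mathcal S_m:=\int\mathsf{AV@R}_a\,m(da)$. Every acceptability functional has the Kusuoka representation
$$\mathcal A(Y)=\inf_m\big\{\mathcal S_m(Y)+c(m)\big\},\qquad c(m):=\sup_{X\in\mathbb L^\infty}\big\{\mathcal A(X)-\mathcal S_m(X)\big\}.\tag{2}$$
See [Kus01] and [FS16, Theorem 4.62]. The continuity assumed there is automatic by [JST06].

Conditional versions, such as $L_A(Y|\mathcal G)$ for $A\lhd\mathcal G$, are evaluated at a regular conditional law of $Y$. The next lemma is the decomposition [PP, Theorem 10] for bounded $Y$, written for the level $A_t=\alpha Z_t$. We include a short proof.

**Lemma 2** (Pflug and Pichler). *Let $\mathcal F_t\subset\mathcal F_\tau$ and $A_t\lhd\mathcal F_t$ with $0\le A_t\le1$. Then*
$$L_{A_t}(Y|\mathcal F_t)=\operatorname{ess\,inf}\ \mathbb E\big[L_{A_\tau}(Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big],$$
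*where $A_\tau\lhd\mathcal F_\tau$, $0\le A_\tau\le1$ and $\mathbb E[A_\tau|\mathcal F_t]=A_t$. The infimum is attained.*

*Proof.* Let $Q\lhd\mathcal F_t$ be a bounded conditional $A_t$-quantile of $Y$. By (1), every feasible $A_\tau$ satisfies
$$L_{A_\tau}(Y|\mathcal F_\tau)\ge A_\tau Q-\mathbb E[(Q-Y)^+|\mathcal F_\tau].$$
Given $\mathcal F_t$, the right side has conditional expectation $L_{A_t}(Y|\mathcal F_t)$.

Choose $\kappa\lhd\mathcal F_t$ in $[0,1]$ such that $W=\mathbb 1_{\{Y<Q\}}+\kappa\mathbb 1_{\{Y=Q\}}$ satisfies $\mathbb E[W|\mathcal F_t]=A_t$. For $A_\tau=\mathbb E[W|\mathcal F_\tau]$ the variable $Q$ is an $A_\tau$-quantile given $\mathcal F_\tau$, so equality holds. □

## 3. Functionals with $d$ Random Levels

To prove lower bounds we need a notion of decomposition which demands as little as possible. We therefore require the identity of Lemma 2 only on finite trees. Let $\mathcal P$ be the set of finitely supported laws on $[0,1]$. Mixtures $\sum_k\lambda_k\mu_k$ are always finite, with $\lambda_k>0$ and $\sum_k\lambda_k=1$.

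**Definition 3.** Let $d\ge0$ be an integer. A map $\Phi:\mathbb R^d\times\mathcal P\to(-\infty,\infty]$ is a *nested family* if
$$\Phi\Big(a,\sum_k\lambda_k\mu_k\Big)=\inf\Big\{\sum_k\lambda_k\Phi(a_k,\mu_k):\ \sum_k\lambda_ka_k=a\Big\}\tag{3}$$
for all $a$ and all mixtures. A functional $\mathcal B$ on $\mathcal P$ is a *$d$-level functional* if $\mathcal B=\inf_i\Phi_i(a_i,\cdot)$ for some collection of nested families $\Phi_i$ and initial levels $a_i\in\mathbb R^d$. The *decomposition error* of $\mathcal A$ is
$$e_d(\mathcal A):=\inf\Big\{\sup_{\mathcal P}\,(\mathcal B-\mathcal A):\ \mathcal B\ge\mathcal A\text{ is a $d$-level functional}\Big\}.$$

In (3), $\mu_k$ is the conditional law at the node $k$ and $a_k$ is the level passed to that node. The index $i$ is chosen once, at time $0$, like the measure $m$ in (2).

The class of $d$-level functionals is closed under infima and under adding constants. Hence the best two-sided uniform error is $e_d(\mathcal A)/2$.

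**Example 4.** The following are nested families.

(i) For a real function $u$ and $c_j\ge0$, let
$$\Phi(a,\mu)=\int u\,d\mu+\sum_{j=1}^dc_jL_{a^j}(\mu)$$
if $a=(a^1,\dots,a^d)\in[0,1]^d$, and $\Phi(a,\mu)=\infty$ otherwise. Lemma 2, applied to each coordinate, gives (3).

(ii) For $u:[0,1]\to(-\infty,\infty]$ and $\ell:[0,1]\to\mathbb R^d$, let $\Phi(a,\mu)=\int u\,d\mu$ if $\int\ell\,d\mu=a$, and $\Phi(a,\mu)=\infty$ otherwise. In (3) only the choice $a_k=\int\ell\,d\mu_k$ can give a finite value.

(iii) Let $\Theta\subset\mathbb R^d$ be nonempty and convex, let $u(\theta,y)$ be finite and concave in $\theta\in\Theta$, and put
$$\Phi(a,\mu)=\sup_{\theta\in\Theta}\Big\{\langle a,\theta\rangle+\int u(\theta,y)\,\mu(dy)\Big\}.$$
Here (3) holds because the conjugate of a sum of proper convex functions with a common domain is the infimal convolution of their conjugates [Roc70, Theorem 16.4]. In particular, after a change of sign, a one-period polyhedral risk measure [ER05] with $d$ first-stage variables and finite recourse costs is a $d$-level functional.

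*Remark 5.* The definition also covers arbitrary states, as long as the nodes are coupled through $d$ expectations. Suppose that such a scheme, applied under full information, reads
$$\mathcal B(\mu)=\inf_{s}\Big\{\int\Psi(s(y),y)\,\mu(dy)+\pi\Big(\int h(s(y))\,\mu(dy)\Big)\Big\}.$$
Here $s$ maps into any state space, $h$ has values in $\mathbb R^d$, and $\Psi,\pi$ have values in $(-\infty,\infty]$. Then $\mathcal B$ is an infimum of families of type (ii). Inequality constraints and penalties on the mean level are thus included.

An outer *supremum* over an infinite dimensional parameter, as in the primal approach of [BG21], is not included.

For $\ell:[0,1]\to\mathbb R^d$, call a mixture $\mu=\sum_k\lambda_k\mu_k$ an *$\ell$-splitting* of $\mu$ if $\int\ell\,d\mu_k=\int\ell\,d\mu$ for all $k$.

**Theorem 6** (Characterization). *Let $\mathcal A:\mathcal P\to\mathbb R$ be bounded. The smallest $d$-level functional above $\mathcal A$ is*
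$$\mathcal A^{(d)}(\mu)=\inf_{\ell:[0,1]\to\mathbb R^d}\ \sup\Big\{\sum_k\lambda_k\mathcal A(\mu_k):\ \mu=\sum_k\lambda_k\mu_k\text{ is an $\ell$-splitting}\Big\}.\tag{4}$$
*Hence $e_d(\mathcal A)=\sup_{\mathcal P}(\mathcal A^{(d)}-\mathcal A)$, and $\mathcal A$ is a $d$-level functional if and only if $e_d(\mathcal A)=0$.*

*Proof.* Let $\Phi$ be nested with $\Phi(a,\cdot)\ge\mathcal A$, let $\Phi(a,\mu)<\infty$, and let $\varepsilon>0$. Apply (3) to the mixture of point masses which forms $\mu$. This gives vectors $\ell(y)$, $y\in\operatorname{supp}\mu$, such that
$$\int\ell\,d\mu=a,\qquad\int u\,d\mu\le\Phi(a,\mu)+\varepsilon,\qquad\text{where }u(y):=\Phi(\ell(y),\delta_y).$$
Put $\ell=0$ elsewhere. In an $\ell$-splitting each $\mu_k$ is carried by $\operatorname{supp}\mu$ and satisfies $\int\ell\,d\mu_k=a$. So (3) yields
$$\mathcal A(\mu_k)\le\Phi(a,\mu_k)\le\int u\,d\mu_k.$$
Averaging over $k$ gives $\mathcal A^{(d)}(\mu)\le\Phi(a,\mu)+\varepsilon$. Thus every $d$-level functional above $\mathcal A$ lies above $\mathcal A^{(d)}$.

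Conversely, fix $\mu$ and $\ell$, and consider the polytope
$$P=\Big\{\nu\in\mathcal P:\ \operatorname{supp}\nu\subset\operatorname{supp}\mu,\ \int\ell\,d\nu=\int\ell\,d\mu\Big\}.$$
The concave envelope $H$ of $\mathcal A$ on $P$ is finite, and $H(\mu)$ is the supremum in (4). All weights of $\mu$ are positive, so $\mu$ lies in the relative interior of $P$. Therefore $H$ has an affine majorant $\nu\mapsto\int u\,d\nu$ on $P$ with equality at $\mu$.

Set $u=\infty$ outside $\operatorname{supp}\mu$. Example 4 (ii), with $a=\int\ell\,d\mu$, provides a $d$-level functional above $\mathcal A$ whose value at $\mu$ is $H(\mu)$. The infimum of these functionals over all $(\mu,\ell)$ is at most $\mathcal A^{(d)}$, and by the first part it equals $\mathcal A^{(d)}$. □

**Corollary 7.** *For every $\ell:[0,1]\to\mathbb R^d$, every $\mu\in\mathcal P$ has an $\ell$-splitting into laws with at most $d+1$ atoms.*

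*Proof.* The polytope $P$ is defined by nonnegativity and $d+1$ linear equations. Its vertices thus have at most $d+1$ atoms, and $\mu$ is a mixture of them. □

## 4. The Decomposition of General Acceptability Functionals

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$, and let
$$z(t):=\sum_{n\ge0}\mathbb P(U_1+\dots+U_n\le t)$$
be their renewal function. It vanishes for $t<0$. On $[0,\infty)$ it is continuous and strictly increasing, with $z(0)=1$. Conditioning on $U_1$ gives
$$z(t)=1+\int_{t-1}^tz(s)\,ds\qquad(t\ge0).\tag{5}$$
Solving (5) gives $z(1)=e$, $z(2)=e^2-e$ and $z(3)=e^3-2e^2+e/2$. Moreover $z(d)=2d+\frac23+o(1)$ (cf. [Fel71, Chapter XI]).

Let $\mathcal M_d$ be the set of probability measures $m=w_0\delta_1+\sum_{j=1}^dw_j\delta_{\alpha_j}$ with $w_j\ge0$ and $\alpha_j\in(0,1]$. For such an $m$, and for $A\lhd\mathcal G$ with values in $[0,1]^d$, put
$$\Phi_m(A,Y|\mathcal G):=w_0\,\mathbb E[Y|\mathcal G]+\sum_{j=1}^d\frac{w_j}{\alpha_j}\,A^j\cdot\mathsf{AV@R}_{A^j}(Y|\mathcal G).$$

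**Theorem 8** (Optimal nested decomposition with $d$ levels). *Let $\mathcal A$ be an acceptability functional with penalty $c$ as in (2), let $d\ge0$, and define*
$$\mathcal A_d:=\inf_{m\in\mathcal M_d}\{\mathcal S_m+c(m)\}.$$

(i) *For all $Y\in\mathbb L^\infty$,*
$$0\le\mathcal A_d(Y)-\mathcal A(Y)\le\frac{\mathbb EY-\operatorname{ess\,inf}Y}{z(d)}.\tag{6}$$

(ii) *For all $Y\in\mathbb L^\infty$ and all sigma algebras $\mathcal F_t\subset\mathcal F_\tau$,*
$$\mathcal A_d(Y)=\inf\big\{c(m)+\mathbb E\,\Phi_m(A_t,Y|\mathcal F_t)\big\},\tag{7}$$
*where $m\in\mathcal M_d$, and $A_t\lhd\mathcal F_t$ has values in $[0,1]^d$ and mean $(\alpha_1,\dots,\alpha_d)$. Moreover*
$$\Phi_m(A_t,Y|\mathcal F_t)=\operatorname{ess\,inf}\ \mathbb E\big[\Phi_m(A_\tau,Y|\mathcal F_\tau)\,\big|\,\mathcal F_t\big],\tag{8}$$
*where $A_\tau\lhd\mathcal F_\tau$ has values in $[0,1]^d$ and $\mathbb E[A_\tau|\mathcal F_t]=A_t$.*

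(iii) *No decomposition with $d$ levels has a better worst-case constant:*
$$\sup_{\mathcal A}\,e_d(\mathcal A)=\frac1{z(d)},$$
*the supremum being over all acceptability functionals. It has the same value over finite mixtures of Average Values-at-Risk.*

*Remark 9.* For $\mathcal A=\mathsf{AV@R}_\alpha$ with $\alpha>0$ and $d\ge1$ we have $\mathcal A_d=\mathcal A$. The choice $m=\delta_\alpha$ in (7) and (8) then gives the identities of [PP] for bounded $Y$.

In general $\mathcal A_d$ is again an acceptability functional, and it is positively homogeneous if $\mathcal A$ is. The recursion (8) is exact, so the error (6) does not grow with the number of stages.

**Example.** For outcomes in $[0,1]$, the optimal worst-case errors with one, two and three levels are about $0.368$, $0.214$ and $0.150$. As $\varepsilon\to0$, a guaranteed error $\varepsilon$ requires $(1+o(1))/(2\varepsilon)$ levels, and this many suffice.

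Both bounds reduce to a game in which a number is rounded up. For a finite set $S\subset[0,1]$ put
$$\lceil x\rceil_S:=\min\{s\in S\cup\{1\}:\ s\ge x\}.$$

**Lemma 10** (Rounding).

(i) *For every probability measure $Q$ on $[0,1]$ there is $S\subset(0,1)$ with $|S|\le d$ and*
$$\int(\lceil x\rceil_S-x)\,Q(dx)\le\frac1{z(d)}.$$

(ii) *Let $N\ge1$ and $x_i=i/N$ for $0\le i\le N$. There is a probability vector $(q_i)$ such that*
$$\sum_iq_i(\lceil x_i\rceil_S-x_i)\ge\frac1{z(d)}-\frac1N$$
*for all $S\subset\{x_0,\dots,x_N\}$ with $|S|\le d$.*

*Proof.* (i) Let $\sigma$ be uniform on $(0,1)$ and put
$$S=\Big\{1-\frac{z(\sigma+j)}{z(d)}:\ j=0,\dots,d-1\Big\}\subset(0,1).$$
Fix $x\in[0,1]$. If $z(d)(1-x)<1$, then $\lceil x\rceil_S-x<1/z(d)$. Otherwise $z(d)(1-x)=z(s)$ for some $s\in[0,d]$, and
$$z(d)\big(1-\lceil x\rceil_S\big)=z\big(\sigma+\lfloor s-\sigma\rfloor\big).$$
This includes the case $s<\sigma$, in which both sides vanish. The argument on the right is uniform on $(s-1,s]$, so by (5) the right side has mean $z(s)-1$.

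Hence $\mathbb E(\lceil x\rceil_S-x)\le1/z(d)$ for every $x$. Integrate with respect to $Q$ and choose a suitable value of $\sigma$.

(ii) Consider the finite zero-sum game with payoff $\lceil x_i\rceil_S-x_i$, and let $w$ be its value. By the minimax theorem there is a vector $(q_i)$ which secures at least $w$ against every $S$. There is also a random set $S$ with $\mathbb E(\lceil x_i\rceil_S-x_i)\le w$ for all $i$. It remains to show that $\varepsilon:=w+1/N\ge1/z(d)$.

Passing from $x$ to the next grid point shows that $\mathbb E(\lceil x\rceil_S-x)\le\varepsilon$ for all $x\in[0,1]$. We now reflect the interval. For $v\in[0,1]$ let $R_v:=1-\lceil1-v\rceil_S$, which is the largest point of $(1-S)\cup\{0\}$ not exceeding $v$. Then $v\le\varepsilon+\mathbb ER_v$.

Define
$$n(v):=\mathbb E\,\big|(1-S)\cap[0,v]\big|\in[0,d],$$
and let $y(t)$ be the length of the initial interval $I_t:=\{v\in[0,1]:n(v)\le t\}$. Then $y(t)=0$ for $t<0$, and $y(d)=1$.

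For $0\le r<v$, the event $\{R_v>r\}$ means that $1-S$ meets $(r,v]$. Its probability is at most $\min\{1,n(v)-n(r)\}$. For $v\in I_t$ it follows that
$$\mathbb ER_v\le\int_0^1\min\{1,(t-n(r))^+\}\,dr=\int_0^1\int_{t-1}^t\mathbb 1_{\{n(r)\le s\}}\,ds\,dr=\int_{t-1}^ty(s)\,ds.$$
Taking the supremum over $v\in I_t$ gives
$$y(t)\le\varepsilon+\int_{t-1}^ty(s)\,ds\qquad(0\le t\le d),$$
and this is trivially true if $I_t$ is empty.

By (5), the bounded function $h=(y-\varepsilon z)^+$ satisfies $h(t)\le\int_0^th(s)\,ds$ on $[0,d]$. Gronwall's inequality gives $h=0$. Therefore $1=y(d)\le\varepsilon z(d)$. □

*Proof of Theorem 8.* (i) The first inequality follows from (2). For the second, fix $Y$ and a measure $m$ with $c(m)<\infty$. Put $\rho:=\mathbb EY-\operatorname{ess\,inf}Y$. It suffices to find $m'\in\mathcal M_d$ with
$$c(m')\le c(m)\qquad\text{and}\qquad\mathcal S_{m'}(Y)\le\mathcal S_m(Y)+\frac{\rho}{z(d)}.\tag{9}$$

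Suppose that $m'$ is the image of $m$ under a map $T$ with $T(a)\ge a$. Then $\mathcal S_{m'}\ge\mathcal S_m$ on all of $\mathbb L^\infty$, and the first inequality in (9) follows from (2). If $\rho=0$, the choice $T\equiv1$ is thus sufficient.

Let $\rho>0$ and
$$x(a):=\frac{\mathsf{AV@R}_a(Y)-\operatorname{ess\,inf}Y}{\rho}.$$
This function is continuous and nondecreasing, with $x(0+)=0$ and $x(1)=1$. Apply Lemma 10 (i) to the image of $m$ under $x$ to obtain a set $S\subset(0,1)$. For $s\in S\cup\{1\}$ let $\alpha(s)$ be the largest $a\in(0,1]$ with $x(a)=s$, and define
$$T(a):=\alpha\big(\lceil x(a)\rceil_S\big).$$
Then $T(a)\ge a$ and $x(T(a))=\lceil x(a)\rceil_S$. Apart from $1$, the map $T$ takes at most $d$ values. The image $m'$ of $m$ therefore belongs to $\mathcal M_d$, and
$$\mathcal S_{m'}(Y)-\mathcal S_m(Y)=\rho\int\big(\lceil x(a)\rceil_S-x(a)\big)\,m(da)\le\frac{\rho}{z(d)}.$$

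(ii) The constraints on the coordinates of $A_\tau$ are separate, the coefficients $w_j/\alpha_j$ are nonnegative, and the infimum in Lemma 2 is attained. Summing that lemma over the coordinates gives (8). Starting from the trivial sigma algebra and the level $(\alpha_1,\dots,\alpha_d)$, equation (8) represents $\mathcal S_m(Y)$. Adding $c(m)$ and minimizing over $m$ gives (7).

(iii) By Example 4 (i), $\mathcal A_d$ is a $d$-level functional. Hence (6) yields $e_d(\mathcal A)\le1/z(d)$.

For the converse we place the levels on widely separated scales. Fix an integer $N>z(d)$ and $\delta\in(0,1)$. For $0\le i\le N$ put
$$x_i=\frac iN,\qquad\alpha_i=\delta^{2(N-i)+1}.$$
Let $\mu$ be the law on $\{x_0,\dots,x_N\}$ with $\mu([0,x_i])=\delta^{2(N-i)}$. Then
$$\mathsf{AV@R}_{\alpha_i}(\mu)\le x_i,\qquad\mu([0,x_i))\le\delta\alpha_i,\qquad\mu([0,1))=\delta^2.\tag{10}$$

Let $\ell:[0,1]\to\mathbb R^d$ be arbitrary. By Corollary 7 there is an $\ell$-splitting $\mu=\sum_k\lambda_k\mu_k$ into laws with at most $d+1$ atoms. Put
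$$S_k:=\operatorname{supp}\mu_k\setminus\{1\},\qquad\gamma_{ik}:=\lceil x_i\rceil_{S_k}-x_i\ge0.$$
The law $\mu_k$ has no mass in $[x_i,\lceil x_i\rceil_{S_k})$. Choosing $q=\lceil x_i\rceil_{S_k}$ in (1) therefore gives
$$\mathsf{AV@R}_{\alpha_i}(\mu_k)-x_i\ge\gamma_{ik}-\frac{\mu_k([0,x_i))}{\alpha_i}.\tag{11}$$
If $\mu_k$ has an atom at $1$, then $|S_k|\le d$. The other indices have total weight at most $\mu([0,1))$. So (10) implies
$$\sum_{k:\,|S_k|\le d}\lambda_k\ge1-\delta^2,\qquad\sum_k\lambda_k\frac{\mu_k([0,x_i))}{\alpha_i}\le\delta.\tag{12}$$

Now let $\mathcal A:=\sum_iq_i\,\mathsf{AV@R}_{\alpha_i}$, with the weights of Lemma 10 (ii). This functional does not depend on $\ell$. By (10)–(12),
$$\sum_k\lambda_k\mathcal A(\mu_k)-\mathcal A(\mu)\ge\sum_k\lambda_k\sum_iq_i\gamma_{ik}-\delta\ge(1-\delta^2)\Big(\frac1{z(d)}-\frac1N\Big)-\delta.$$
Since $\ell$ was arbitrary, Theorem 6 shows that the last expression is a lower bound for $e_d(\mathcal A)$. Let $\delta\to0$ and $N\to\infty$. □

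## 5. Functionals without Concavity

The same construction gives the exact constant for monetary functionals. Asymptotically, concavity halves the number of levels needed.

**Theorem 11.** *For every $d\ge0$, the supremum of $e_d(\mathcal A)$ over all version independent monetary functionals is $1/(d+1)$.*

*Proof.* Let $S=\{j/(d+1):1\le j\le d\}$ and $\mathcal B(Y):=\mathcal A(\lceil Y\rceil_S)$. Then $\mathcal A\le\mathcal B\le\mathcal A+1/(d+1)$ on $\mathcal P$. Moreover $\mathcal B(\mu)$ depends only on $\int\ell\,d\mu$, where $\ell_j=\mathbb 1_{[0,j/(d+1)]}$. Every $\ell$-splitting thus satisfies $\sum_k\lambda_k\mathcal A(\mu_k)\le\mathcal B(\mu)$, and Theorem 6 gives the upper bound.

For the lower bound let $N>d+1$, keep the notation of the previous proof, and consider the monetary functional
$$\mathcal A:=\max_{0\le i\le N}\big\{\mathsf{AV@R}_{\alpha_i}-x_i\big\}.$$
By (10), $\mathcal A(\mu)\le0$.

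If $|S_k|\le d$, two consecutive points $s<s'$ of $S_k\cup\{0,1\}$ are at least $1/(d+1)$ apart. The grid point $s+1/N$ is rounded up to $s'$, so $\max_i\gamma_{ik}\ge1/(d+1)-1/N$. By (11) and (12),
$$\sum_k\lambda_k\mathcal A(\mu_k)\ge(1-\delta^2)\Big(\frac1{d+1}-\frac1N\Big)-(N+1)\delta.$$
Apply Theorem 6, and let first $\delta\to0$ and then $N\to\infty$. □

## 6. Distortion Functionals

We turn from the worst case to individual functionals. Let $g:[0,1]\to[0,1]$ be continuous and nondecreasing, with $g(0)=0$ and $g(1)=1$. Concavity is not assumed. For $0\le Y\le1$ with distribution function $F$, the distortion functional is
$$\mathcal D_g(Y):=\int_0^1\mathsf{V@R}_u(Y)\,dg(u)=1-\int_0^1g(F(y))\,dy.\tag{13}$$

For a compact interval $J\subset[0,1]$ let
$$\Delta(J):=\max\big\{g(\lambda x+(1-\lambda)x')-\lambda g(x)-(1-\lambda)g(x'):\ x,x'\in J,\ 0\le\lambda\le1\big\}.$$
This is the uniform distance between $g$ and its convex envelope on $J$. It depends continuously on the endpoints of $J$. Define
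$$E_d(g):=\min_{0=a_0\le a_1\le\dots\le a_{d+1}=1}\ \max_j\,\Delta([a_{j-1},a_j]).$$

**Theorem 12** (Number of levels of a distortion). *For every such $g$ and all integers $n>d\ge0$,*
$$\Big(1-\frac dn\Big)E_{n-1}(g)\le e_d(\mathcal D_g)\le E_d(g).$$
*In particular, $\mathcal D_g$ is a $d$-level functional on $\mathcal P$ if and only if $[0,1]$ can be divided into at most $d+1$ intervals on each of which $g$ is convex.*

*Proof.* For the upper bound take an optimal partition, and replace $g$ on each interval by its convex envelope. The resulting function is continuous and agrees with $g$ at the points $a_j$. Fix $\eta>0$ and interpolate this function linearly on a fine grid containing these points. We obtain $h$ with
$$h(0)=0,\qquad h(1)=1,\qquad g-E_d(g)\le h\le g+\eta.$$
The slope of $h$ can decrease only at $a_1,\dots,a_d$. Hence
$$h(u)=bu+\sum_{j=1}^dc_j\min(u,a_j)-\sum_kb_k\min(u,\beta_k)$$
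with $b\in\mathbb R$, $c_j\ge0$, $b_k\ge0$ and $\beta_k\in(0,1)$. Formula (13) applies to $h$ as well, and (1) gives
$$\mathcal D_h(Y)=\min_{(q_k)}\Big\{\mathbb E\Big[bY+\sum_kb_k\big((q_k-Y)^+-\beta_kq_k\big)\Big]+\sum_{j=1}^dc_jL_{a_j}(Y)\Big\}.$$
By Example 4 (i), $\mathcal D_h+\eta$ is a $d$-level functional. By (13) it lies between $\mathcal D_g$ and $\mathcal D_g+E_d(g)+\eta$. Let $\eta\to0$.

For the lower bound assume $E_{n-1}(g)>0$ and fix $0<\varepsilon<E_{n-1}(g)$. Starting at $0$, choose $n$ consecutive intervals $J_1,\dots,J_n$ with $\Delta(J_j)=\varepsilon$. This is possible by continuity: if the construction stopped early, we would have a partition into at most $n$ intervals with $\Delta\le\varepsilon$.

In $J_j$ choose points $l_j<p_j<r_j$ which attain the maximum defining $\Delta(J_j)$. Let $f_j$ be $g$ minus its chord over $[l_j,r_j]$. Then
$$f_j(l_j)=f_j(r_j)=0,\qquad f_j\le f_j(p_j)=\varepsilon\quad\text{on }[l_j,r_j].$$

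For $t$ in the box $K=\prod_j[l_j,r_j]$ we have $t_1\le\dots\le t_n$. Let $\mu_t\in\mathcal P$ be the law whose distribution function equals $t_j$ on $[(j-1)/n,\,j/n)$. The map $t\mapsto\mu_t$ is affine, and
$$\mathcal D_g(\mu_t)=1-\frac1n\sum_jg(t_j).$$

Given $\ell:[0,1]\to\mathbb R^d$, write $p=\sum_k\lambda_kt^k$ as a mixture of vertices of the polytope
$$\Big\{t\in K:\ \int\ell\,d\mu_t=\int\ell\,d\mu_p\Big\}.$$
This defines an $\ell$-splitting of $\mu_p$. There are only $d$ equations, so each vertex has at least $n-d$ coordinates at an endpoint. Therefore $\sum_jf_j(t_j^k)\le d\varepsilon$. The chords are affine and cancel on averaging, which leaves
$$\sum_k\lambda_k\mathcal D_g(\mu_{t^k})-\mathcal D_g(\mu_p)=\frac1n\Big(n\varepsilon-\sum_k\lambda_k\sum_jf_j(t_j^k)\Big)\ge\Big(1-\frac dn\Big)\varepsilon.$$
Apply Theorem 6 and let $\varepsilon\uparrow E_{n-1}(g)$.

Finally, the choice $n=d+1$ shows that $e_d(\mathcal D_g)=0$ if and only if $E_d(g)=0$. By Theorem 6 this is the last assertion. □

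**Example 13.**

(i) For $0<\alpha<\beta<1$, the range Value-at-Risk $\frac1{\beta-\alpha}\int_\alpha^\beta\mathsf{V@R}_u\,du$ needs exactly one level, although it has two parameters and is not concave.

(ii) A mixture of Average Values-at-Risk with positive weights on $k$ distinct levels in $(0,1)$ needs exactly $k$ levels. The corresponding count for elicitation is in [FK21].

(iii) The Gini functional $\mathbb E\min(Y,Y')$, with $Y'$ an independent copy of $Y$, has $g(u)=1-(1-u)^2$ and $\Delta(J)=|J|^2/4$. The choice $n=2d$ gives
$$\frac1{32\,d^2}\le e_d(\mathcal D_g)\le\frac1{4(d+1)^2}\qquad(d\ge1).$$
So no finite number of levels decomposes this functional exactly.

## 7. Summary and Outlook

The decomposition of the Average Value-at-Risk extends, with $d$ random levels, to all version independent acceptability functionals on bounded outcomes. The relative error is at most $1/z(d)$, and no other choice of conditional functionals with $d$ martingale levels improves this constant in the worst case. On finite trees, Theorem 6 gives the smallest error for each bounded functional, and Theorem 12 turns it into an explicit criterion for continuous distortions.

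These results concern the evaluation of a given outcome. Since (6) is uniform, it also compares the optimal values of problems with objectives $\mathcal A$ and $\mathcal A_d$ and uniformly bounded outcomes. We do not claim that the maximization over policies can be interchanged with the infimum over levels. This fails in general even for the Average Value-at-Risk [HDGP23].

For the Gini functional, Theorem 12 gives the order of $e_d$ but not its leading constant. Determining this constant for smooth distortions remains open.
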